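# Pruning for changes in slope with a single inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CPOP algorithm of Maidstone, Fearnhead and Letchford finds the best continuous piecewise-linear fit to a time-series under an $L_0$ penalty. Its exactness rests on two pruning theorems, which were proved by separate arguments. We show that both follow from one inequality: cutting a fit at a knot cannot increase the amount by which it is sub-optimal. The proof uses no dynamic programming recursion, no minimisation over the cost of future data, and no case distinction on the time horizon. It gives both theorems with their original hypotheses and constant, and shows that the algorithm combining them retains every optimal segmentation. It also gives a pointwise pruning rule whose margin, for the BIC penalty, is half that used by CPOP.

## 1 Introduction

Many time-series are well described by a trend that changes abruptly at a few unknown times. A standard way to estimate these times is to minimise a residual sum of squares plus a penalty for each segment. When segments can be fitted independently, dynamic programming solves this problem exactly (Jackson et al., 2005). It can be accelerated by inequality based pruning (Killick et al., 2012) or by functional pruning (Rigaill, 2015; Maidstone et al., 2017b).

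Changes in slope are harder, because continuity ties each segment to its neighbours. Maidstone et al. (2017a), henceforth MFL, deal with this by conditioning on the current fitted value. Their main result is that the resulting algorithm, CPOP, can use both kinds of pruning and still find the optimum. It is given as two theorems. The proof for functional pruning passes a minimiser through the dynamic programming recursions. The proof for inequality based pruning is independent of it. It inserts two changepoints, bounds the cost of the future data through minimisations over two fitted values, and treats a horizon of one step separately.

These proofs are not long, but only one argument is needed. Define the *excess* of a fit as its cost minus the least cost of a fit with the same end-point. The excess cannot increase when a fit is cut at a knot. Functional pruning is the case of zero excess. Inequality based pruning is the case where the excess is at most the price of one knot, combined with a comparison in which the loss of a single observation cancels.

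The ingredients have earlier sources. Our inequality is a quantitative form of the principle of optimality (Bellman, 1957). Its zero-excess case is the usual justification of functional pruning, which Grantham (2026) explains for CPOP as a replacement argument; see also Troeng and Fält (2018). Splitting a segment at the price of one penalty is the idea behind PELT (Killick et al., 2012), and using a segment of length one to cope with continuity is due to MFL. Related comparisons are made by Runge et al. (2020) for finitely many fitted values, by Duy et al. (2020) uniformly in a parameter that indexes the data, and by Grantham (2026) between types of change at a common boundary. For independent segments, Maidstone et al. (2017b) show that functional pruning subsumes inequality based pruning. Our contribution is the reduction of both CPOP theorems, and their joint use, to the same inequality.

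Section 2 sets up the optimisation problem. Section 3 derives the inequality and states the theorems, and Section 4 discusses some further consequences. The appendices contain the quadratic updates, the proofs and the algorithm. No result from the literature is assumed.

## 2 Model Definition

Fix data $y_1,\ldots,y_n$, a variance $\sigma^2>0$, a penalty $\beta>0$ and a segment-length penalty $h(\cdot)$. Write $\ell_j(\phi)=(y_j-\phi)^2/\sigma^2$.

A *fit* of length $t$, for $1\le t\le n$, consists of integer *knots* $0=\tau_0<\tau_1<\cdots<\tau_{k+1}=t$ and a continuous function $x:[0,t]\to\mathbb R$ that is linear between successive knots. We denote the fit by $x$. Its *changepoint vector* is $\boldsymbol\tau=(\tau_1,\ldots,\tau_k)$, which may be empty. As in MFL, the values at the knots are unrestricted, so the slope need not actually change at a knot. The penalised cost of the fit is

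$$
Q(x)=\sum_{j=1}^{t}\ell_j(x(j))+\sum_{i=0}^{k}\big[\beta+h(\tau_{i+1}-\tau_i)\big]. \tag{1}
$$

The problem is to minimise $Q$ over fits of length $n$.

## 3 Minimising the Penalised Cost

Let $f^t_{\boldsymbol\tau}(\phi)$ be the least cost of a fit of length $t$ with changepoint vector $\boldsymbol\tau$ and $x(t)=\phi$. Put

$$
f^t(\phi)=\min_{\boldsymbol\tau}f^t_{\boldsymbol\tau}(\phi),
\qquad
\mathcal T^*_t=\{\boldsymbol\tau: f^t_{\boldsymbol\tau}(\phi)=f^t(\phi)\text{ for some }\phi\}.
$$

We write $\min f$ for the minimum of a function over $\phi$. All these minima are attained, since there are finitely many changepoint vectors and each gives a linear least-squares problem.

### 3.1 The Excess of a Fit

The *excess* of a fit $x$ of length $T$ is

$$
e(x)=Q(x)-f^T(x(T))\ \ge 0.
$$

Thus $\mathcal T^*_T$ is the set of changepoint vectors of zero-excess fits of length $T$. In particular, it contains every optimal segmentation of $y_1,\ldots,y_T$.

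For $1\le t\le T$, let $x^t$ be the restriction of $x$ to $[0,t]$. Its knots are $t$ and the knots of $x$ before $t$. The inequality on which everything rests is

$$
e(x^t)\le e(x)\qquad\text{whenever } t \text{ is a knot of } x. \tag{2}
$$

To prove it, replace $x^t$ by a cheapest fit of length $t$ with the same value at $t$, and keep the segments after $t$. The new fit ends at $x(T)$ and costs $Q(x)-e(x^t)$. Hence $f^T(x(T))\le Q(x)-e(x^t)$, which is (2).

### 3.2 Functional Pruning

The first theorem identifies vectors to which a new changepoint need not be appended. It is Theorem 3.1 of MFL, and holds for any $h$.

**Theorem 3.1** *Let $1\le s<t\le n$. If $(\boldsymbol\tau,s)\in\mathcal T^*_t$, then $\boldsymbol\tau\in\mathcal T^*_s$.*

**Proof:** See Appendix B.

### 3.3 Inequality Based Pruning

The second theorem identifies vectors that can be discarded altogether.

**Theorem 3.2** *Let $h$ be non-negative and non-decreasing, and put $K=2\beta+h(1)+h(n)$. Suppose that*

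$$
\min f^t_{\boldsymbol\tau}>\min f^t+K. \tag{3}
$$

*Then, for $t<T\le n$, the set $\mathcal T^*_T$ contains neither $\boldsymbol\tau$ nor any vector obtained from it by appending changepoints at or after time $t$.*

**Proof:** See Appendix B.

The assertion about $\boldsymbol\tau$ itself gives Theorem 3.2 of MFL. The assertion about its extensions needs no extra work, and lets us combine the two rules directly.

### 3.4 Exactness of CPOP

At time $t$, CPOP holds a set $\hat{\mathcal T}_t$ of candidate vectors, together with their quadratics $f^t_{\boldsymbol\tau}$ (Appendix A). Initially $\hat{\mathcal T}_1$ contains only the empty vector. Let $\hat f^t$ be the pointwise minimum of the stored quadratics. Each candidate faces two tests:

$$
\min f^t_{\boldsymbol\tau}\le\min\hat f^t+K, \tag{I}
$$

$$
f^t_{\boldsymbol\tau}(\phi)\le\hat f^t(\phi)\quad\text{for some }\phi. \tag{F}
$$

If $\boldsymbol\tau$ passes (I), it is placed in $\hat{\mathcal T}_{t+1}$. If it also passes (F), so is $(\boldsymbol\tau,t)$. Pseudo-code is in Appendix C.

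**Theorem 3.3** *Let $h$ be non-negative and non-decreasing. Then $\mathcal T^*_T\subseteq\hat{\mathcal T}_T$, and hence $\hat f^T=f^T$, for $T=1,\ldots,n$. In particular, CPOP finds the minimum of (1) over fits of length $n$, and retains every changepoint vector that attains it.*

**Proof:** See Appendix B.

## 4 Discussion

We have obtained the exactness of CPOP from inequality (2). The proofs in Appendix B apply to any losses $\ell_j$ for which the minima exist. Squared error is needed only to store the costs as quadratics.

The proof of Theorem 3.2 separates $K$ into two parts: $\beta+h(n)$ pays for splitting a segment, and $\beta+h(1)$ pays for reaching a prescribed value in one step. A comparison made at a common fitted value needs only the first part. Indeed, with $h$ as in that theorem, suppose that

$$
f^u_{\boldsymbol\tau}(\phi)>f^u(\phi)+\beta+h(n)\quad\text{for all }\phi. \tag{4}
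$$

Then every fit of length $u$ with changepoint vector $\boldsymbol\tau$ has excess above $\beta+h(n)$. By (5) below, $\boldsymbol\tau\notin\mathcal T^*_T$ for all $T\ge u$. For the BIC penalty, where $h=0$, the margin is $\beta$ rather than $2\beta$.

This rule catches, at most one step later, every vector caught by (3). By (6) and (7) below, (3) implies that for all $\phi$,

$$
f^{t+1}_{\boldsymbol\tau}(\phi)\ \ge\ \min f^t_{\boldsymbol\tau}+\ell_{t+1}(\phi)\ >\ f^{t+1}(\phi)+\beta+h(n).
$$

Condition (4) is more expensive to check than (3), and we make no claim about its effect on running time.

Finally, Fearnhead and Grose (2022) note that CPOP's inequality based pruning is invalid when segments must have length at least $L>1$. Rule (4) makes no use of a segment of length one. If all minima are taken over admissible fits, and (4) holds for a vector that is admissible at time $u$, then $\boldsymbol\tau\notin\mathcal T^*_T$ for all $T\ge u+L$. For such $T$ the knot added in the proof of (5) is admissible, so that proof is unchanged.

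## References

Bellman, R. (1957). *Dynamic Programming*. Princeton University Press.

Duy, V. N. L., Toda, H., Sugiyama, R. and Takeuchi, I. (2020). Computing valid p-value for optimal changepoint by selective inference using dynamic programming. arXiv:2002.09132.

Fearnhead, P. and Grose, D. (2022). cpop: Detecting changes in piecewise-linear signals. arXiv:2208.11009.

Grantham, M. A. (2026). GRACE: A general, exact changepoint calculus. arXiv:2609.28831.

Jackson, B., Scargle, J. D., Barnes, D. et al. (2005). An algorithm for optimal partitioning of data on an interval. *IEEE Signal Processing Letters* **12**, 105–108.

Killick, R., Fearnhead, P. and Eckley, I. A. (2012). Optimal detection of changepoints with a linear computational cost. *Journal of the American Statistical Association* **107**, 1590–1598.

Maidstone, R., Fearnhead, P. and Letchford, A. (2017a). Detecting changes in slope with an $L_0$ penalty. arXiv:1701.01672. Theorem numbers refer to this version.

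Maidstone, R., Hocking, T., Rigaill, G. and Fearnhead, P. (2017b). On optimal multiple changepoint algorithms for large data. *Statistics and Computing* **27**, 519–533.

Rigaill, G. (2015). A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{\max}$ change-points. arXiv:1004.0887.

Runge, V., Pascucci, M. and Deschamps de Boishebert, N. (2020). Change-in-slope optimal partitioning algorithm in a finite-size parameter space. arXiv:2012.11573.

Troeng, O. and Fält, M. (2018). A refined algorithm for curve fitting by segmented straight lines. arXiv:1806.11041.

## Appendix A: Computing the Quadratic Functions

We recall how MFL evaluate the costs. This is needed to run the algorithm, but not to justify the pruning.

A fit of length $t$ with changepoint vector $(\boldsymbol\tau,s)$ is a fit of length $s$ with changepoint vector $\boldsymbol\tau$, followed by one segment. So

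$$
f^t_{(\boldsymbol\tau,s)}(\phi)=\min_{\psi}\Big\{f^s_{\boldsymbol\tau}(\psi)+\sum_{j=s+1}^{t}\ell_j\Big(\psi+\frac{j-s}{t-s}(\phi-\psi)\Big)\Big\}+\beta+h(t-s).
$$

For the empty vector, take $s=0$ and omit the term $f^s_{\boldsymbol\tau}(\psi)$.

By induction, the expression in braces has the form $A\psi^2+B(\phi)\psi+D(\phi)$, with $B$ affine and $D$ quadratic, and it is bounded below. Either $A>0$ and its minimum is $D-B^2/(4A)$, or $A=0$, $B\equiv0$ and its minimum is $D$. In both cases the result is quadratic in $\phi$.

CPOP creates $(\boldsymbol\tau,s)$ only when $\boldsymbol\tau\in\hat{\mathcal T}_s$, so the required function $f^s_{\boldsymbol\tau}$ has always been computed.

## Appendix B: Proofs

### B.1 Proof of Theorem 3.1

This is the zero-excess case of (2).

**Proof.** Let $x$ be a zero-excess fit of length $t$ with changepoint vector $(\boldsymbol\tau,s)$. Then $x^s$ has changepoint vector $\boldsymbol\tau$, and has zero excess by (2). ∎

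### B.2 Proof of Theorem 3.2

We pay for one extra knot and apply (2) there.

**Proof.** Let $x$ be a zero-excess fit of length $T$, and let $1\le u\le T$. Make $u$ a knot, if it is not one already, without altering the function. Splitting a segment into lengths $a$ and $b$ changes the cost by $\beta+h(a)+h(b)-h(a+b)\le\beta+h(n)$. So the resulting fit has excess at most $\beta+h(n)$. Its restriction to $[0,u]$ is still $x^u$, and (2) gives

$$
e(x^u)\le\beta+h(n). \tag{5}
$$

Now let $t<T$. For any fit $z$ of length $t+1$, passing from $z^t$ to $z$ either lengthens the last segment or adds a segment. Neither lowers the penalty, so

$$
Q(z^t)+\ell_{t+1}(z(t+1))\le Q(z). \tag{6}
$$

Joining a cheapest fit of length $t$ to the point $(t+1,\phi)$ shows that, for every $\phi$,

$$
f^{t+1}(\phi)\le\min f^t+\ell_{t+1}(\phi)+\beta+h(1). \tag{7}
$$

Take $\phi=x(t+1)$ and apply (6), (5) and (7) in turn:

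$$
Q(x^t)+\ell_{t+1}(\phi)\ \le\ Q(x^{t+1})\ \le\ f^{t+1}(\phi)+\beta+h(n)\ \le\ \min f^t+\ell_{t+1}(\phi)+K.
$$

Thus $Q(x^t)\le\min f^t+K$. So the vector of changepoints of $x$ before $t$ cannot satisfy (3). ∎

### B.3 Proof of Theorem 3.3

We follow a zero-excess fit through the algorithm. Whatever has been pruned, $\hat f^t\ge f^t$, because $\hat f^t$ is a minimum over a subset of the vectors.

**Proof.** Let $x$ be a zero-excess fit of length $T$. We show by induction on $t\le T$ that the changepoint vector of $x^t$ lies in $\hat{\mathcal T}_t$. For $t=1$ this vector is empty, so the claim holds.

Suppose that $t<T$ and that $x^t$ has changepoint vector $\boldsymbol\tau\in\hat{\mathcal T}_t$. By Theorem 3.2 and $f^t\le\hat f^t$, this vector passes (I). If $t$ is not a knot of $x$, then $x^{t+1}$ also has changepoint vector $\boldsymbol\tau$, which is kept. If $t$ is a knot, then $x^{t+1}$ has changepoint vector $(\boldsymbol\tau,t)$. In that case $e(x^t)=0$ by (2), so

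$$
f^t_{\boldsymbol\tau}(x(t))\le Q(x^t)=f^t(x(t))\le\hat f^t(x(t)).
$$

Hence $\boldsymbol\tau$ also passes (F), and $(\boldsymbol\tau,t)\in\hat{\mathcal T}_{t+1}$.

Taking $t=T$ gives $\mathcal T^*_T\subseteq\hat{\mathcal T}_T$. Each value $f^T(\phi)$ is attained by a vector in $\mathcal T^*_T$, so $\hat f^T=f^T$. ∎

## Appendix C: Pseudo-Code

**Algorithm 1** (CPOP, after MFL)

1. Set $K=2\beta+h(1)+h(n)$, and let $\hat{\mathcal T}_1$ contain only the empty vector.
2. For $t=1,\ldots,n$:
   - Compute $f^t_{\boldsymbol\tau}$ for each $\boldsymbol\tau\in\hat{\mathcal T}_t$ as in Appendix A, and form their pointwise minimum $\hat f^t$.
   - If $t<n$, let $\hat{\mathcal T}_{t+1}$ consist of each $\boldsymbol\tau\in\hat{\mathcal T}_t$ that passes (I), together with $(\boldsymbol\tau,t)$ for each that passes both (I) and (F).
3. Return $\min\hat f^n$ and the vectors in $\hat{\mathcal T}_n$ that attain it.

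The pseudo-code in MFL lowers all costs by the constant $\beta$, which affects neither test. We have applied (I) to a newly created vector through its parent. The proof in Appendix B.3 is unchanged if new vectors are exempt from (I).

An implementation may also break ties, by replacing (F) with membership of some subset of $\hat{\mathcal T}_t$ whose quadratics still have pointwise minimum $\hat f^t$. The identity $\hat f^T=f^T$ then persists, by induction on $T$. Given $\phi$, take a zero-excess fit $x$ of length $T$ ending at $\phi$. If it has a last changepoint $s$, the induction hypothesis lets us replace $x^s$, without raising the cost, by a fit ending at $x(s)$ whose changepoint vector lies in the subset chosen at time $s$. By Theorem 3.2, the changepoint vector of $x^t$ passes (I) for every $t<T$. So the changepoint vector of $x$ is created at time $s$, or is present from the start if it is empty, and it survives to time $T$.
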